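# Every Lipschitz System of Convex Equations Is Easy on Average

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study systems of equations in $N$ unknowns whose left-hand sides are convex functions drawn from an unknown law. Anchored regression solves such systems from $O(N)$ equations when it is given a vector correlated with the solution, but the known constructions of that vector are tied to particular models. We show that convexity itself makes the problem tractable. Assuming only a fourth-moment Lipschitz bound, we give a polynomial-time algorithm that uses $O_\epsilon(N)$ equations and returns a point whose mean squared residual on a new equation is at most $\epsilon$. It succeeds for every solution outside a set of exponentially small Gaussian measure. No symmetry, index structure, smoothness or identifiability is assumed.

The algorithm also returns a list of bounded size whose distance to the solution matches an information-theoretic lower bound. Thus, up to constant factors in the number of equations, these models have no statistical–computational gap under a Gaussian prior. If the gradients are nondegenerate and their mean is continuous, the list supplies an anchor and recovery is exact.

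## 1 Introduction

We want to find $x_\star\in\mathbb R^N$ from the observations

$$y_m=f_m(x_\star)+\xi_m,\qquad m=1,\dots,M. \tag{1.1}$$

The pairs $(f_m,\xi_m)$ are independent copies of $(f,\xi)$, where $f:\mathbb R^N\to\mathbb R$ is a random convex function and $\xi$ is noise. We write $\nabla f(x)$ for a measurable choice of subgradient. An algorithm may evaluate $f_m$ and $\nabla f_m$ at any point, but it does not know their law. Running time counts these evaluations and real arithmetic operations.

Our only standing assumptions are that, for all $x,h\in\mathbb R^N$,

$$\|\langle\nabla f(x),h\rangle\|_{L^4}\le e^{\|x\|}\,\|h\|,\qquad \mathbb E[\xi\mid f]=0,\qquad \mathbb E\xi^4\le1. \tag{1.2}$$

Here $\|\cdot\|$ is the Euclidean or operator norm and $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. The factor $e^{\|x\|}$ is there to admit polynomial growth. Other constants in (1.2) are handled by rescaling the equations.

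Let $\gamma=\mathrm{Normal}(0,I/N)$, so that a typical point of $\gamma$ has norm close to one. We prove that **one polynomial-time algorithm approximately solves (1.1) from $M=O(N)$ equations, for every law obeying (1.2) and every $x_\star$ outside a set of $\gamma$-measure $e^{-\Omega(N)}$.**

### 1.1 Motivating examples

**Example 1.1 (Convex functions of linear predictors).** Let $f(x)=\phi(Wx)$. Here $W$ is a random matrix with any number of rows that satisfies $\mathbb E\|Wh\|^4\le\|h\|^4$, and $\phi$ is a convex $1$-Lipschitz function that may be random and depend on $W$. This covers phase retrieval, max-affine regression, and fixed-size ReLU networks with biases, shared weights and known nonnegative upper layers. The data may be discrete, dependent, heavy-tailed or degenerate. Squared measurements $\langle a,x\rangle^2$ obey (1.2), up to scale, when the marginals of $a$ have bounded eighth moments.

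**Example 1.2 (Optimal values).** Let $f(x)=\max_{s\in T}(\langle a_s,x\rangle+\beta_s)$, where $\mathbb E\max_s\langle a_s,h\rangle^4\le\|h\|^4$. Instances are the value of a random linear program with cost vector $x$, and the largest eigenvalue of a random symmetric matrix that is affine in $x$. One such function can depend on all $N$ directions.

**Example 1.3 (A fixed system).** The law may be uniform on a deterministic finite family of convex functions that obeys (1.2). The algorithm then reads $O(N)$ of the equations and approximately satisfies the whole system.

### 1.2 The anchor problem

Bahmani and Romberg [1] proposed to relax (1.1) to the convex inequalities $f_m(x)\le y_m$ and to maximize $\langle a_0,x\rangle$ subject to them. They showed that $O(N)$ equations suffice if the gradients are well spread and the *anchor* $a_0$ is sufficiently correlated with $x_\star$.

To construct $a_0$, they assume that $x_\star$ is the principal direction of the gradient or Hessian of a risk function at the origin. They verify this for several single-index models with Gaussian data. It is not a consequence of convexity. For $f(x)=(|\langle a,x\rangle|-1)_+$, every derivative of the empirical risk vanishes at the origin. For a law without symmetry, the principal direction need not be $x_\star$. This leaves open whether general convex equations can be solved efficiently at all.

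### 1.3 Why convexity suffices

We differentiate each $f_m$ after averaging over $\gamma$, rather than at one point. From these averaged derivatives and the responses we form a vector $t$ and symmetric matrices $S$ and $\Gamma$. Three facts drive the proof.

1. A convex function lies above its tangent planes. A steep tangent plane therefore forces a large averaged gradient or a large eigenvalue of the averaged Hessian. As a result, $\Gamma$ is nondegenerate in almost all directions to which the equations are sensitive.
2. A typical $x_\star$ satisfies $\Gamma x_\star\approx t+Sx_\star$. The error is an average of non-affine parts of convex functions. Such parts are never negatively correlated, and together with the Poincaré inequality this forces their correlations to be very small.
3. The matrix $S$ has only a bounded number of eigenvalues that are not small.

Hence $\Gamma x_\star$ lies near a subspace of bounded dimension that we can compute and search.

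### 1.4 Related work

Anchored regression originated in phase retrieval [2, 3]. Bahmani [4] and Kim, Bahmani and Lee [5] take as anchor the average gradient at a preliminary estimate. Our last stage (Section 2.2) uses their anchor and their type of argument. The new part is the preliminary estimate.

Such estimates are usually spectral and go back to principal Hessian directions [6]. Their sharp theory concerns index models with Gaussian data [7, 8], including correlated Gaussian data [9]. Other densities can be treated when the score function is known [10]. Vempala [11] observed that convex structure is visible in second moments of Gaussian data. This observation, followed by a low-dimensional search, is also used for max-affine regression [12] and positive ReLU networks [13]. Our Lemma 4.2 is close in spirit to these works and to the convex influences of [14].

Positive ReLU networks with Gaussian inputs are now learnable in fully polynomial time [15, 16], with much better constants than ours for that model. For unknown log-concave data, Diakonikolas, Kane and Ma [17] learn multi-index classifiers from polynomially many samples. They also confine a search to a small subspace by bounding the norm of a moment tensor. All of these initialization and learning results require an index structure and a restricted family of data distributions.

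Placing the randomness in the unknown has precedents too. Hall and Li [18] showed that most projections of high-dimensional data have nearly linear conditional means. Random signals were used for phase retrieval with fixed or structured matrices in [19, 20]. We know of no earlier global guarantee for general convex equations. Our main external tools are inequalities of Hu [21], Pisier [22] and Tikhomirov [23].

## 2 Main result

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. The vectors $z,z'\sim\gamma$ are independent of each other and of everything else, and $\mathbb E_z$ averages over $z$ only.

We measure how well $x$ solves the system by

$$d(x,x_\star)=\|f(x)-f(x_\star)\|_{L^2}.$$

Since (1.2) contains no lower bound, the equations may be blind to some directions. These are described by

$$\Sigma=\mathbb E\big[\nabla f(z)\nabla f(z)^{\mathsf T}\big],\qquad \rho(\epsilon)=\frac1N\,\#\{\text{eigenvalues of }\Sigma\text{ that are at most }\epsilon\}.$$

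**Theorem 2.1.** *Let $0<\epsilon<1/2$ and $D=\exp(C\epsilon^{-10})$, and suppose that $N\ge D$ and $M\ge DN$. For every law obeying (1.2) there is a set $\mathcal G\subseteq\{x:\|x\|\le2\}$ with*

$$\gamma(\mathcal G)\ge1-e^{-N/D}$$

*for which the following holds. The algorithm of Section 3 runs in time $e^DN^C$. It returns a point $\widehat x$ and a list $\mathcal L$ of at most $e^D$ vectors of norm at most $3$. For every $x_\star\in\mathcal G$, with probability at least $1-\epsilon$,*

$$d(\widehat x,x_\star)^2\le\epsilon \qquad\text{and}\qquad \min_{x\in\mathcal L}\|x-x_\star\|^2\le\rho(\epsilon)+\epsilon. \tag{2.1}$$

The list is needed because of ambiguities such as the sign in phase retrieval. The exceptional set is small enough to cover any prior whose density with respect to $\gamma$ is at most $e^{N/(2D)}$.

### 2.1 There is no computational gap

The term $\rho(\epsilon)$ in (2.1) cannot be avoided, even with unlimited computation.

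**Theorem 2.2.** *Let $x_\star\sim\gamma$, and let $\xi\sim\mathrm{Normal}(0,\sigma^2)$ be independent of $f$. Any procedure that turns $M$ equations into a list $\mathcal L$ of at most $J$ vectors satisfies, for every $\epsilon>0$,*

$$\mathbb E\min_{x\in\mathcal L}\|x-x_\star\|^2\ \ge\ \rho(\epsilon)-\frac{\epsilon M}{\sigma^2N}-\frac{2\log J}{N}.$$

**Corollary 2.1.** *Fix $\alpha>0$, $\delta\in(0,1)$ and $\sigma>0$ with $3\sigma^4\le1$. In the setting of Theorem 2.2, for all large $N$ and every law obeying (1.2), a polynomial-time algorithm uses $O(N)$ equations and returns a list of size $O(1)$ with the following property. Its expected error exceeds by at most $\delta$ that of any procedure that uses $\alpha N$ equations and a list of size at most $e^{\delta N/8}$. All implied constants depend only on $\alpha,\delta,\sigma$.*

*Proof.* Choose $\epsilon$ with $(26+\alpha/\sigma^2)\epsilon\le\delta/2$. On $\mathcal G$ the squared error is never more than $25$. So the expected error in Theorem 2.1 is at most $\rho(\epsilon)+26\epsilon+o(1)$. Compare this with Theorem 2.2. ∎

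Gaps by a constant factor in $M$ are believed to occur already in Gaussian phase retrieval [24]. The corollary rules out gaps that grow with $N$.

### 2.2 Exact recovery by anchored regression

**Definition 2.1.** A point $x$ is *$(\tau,r)$-regular* if

$$\mathbb E|\langle\nabla f(x),h\rangle|\ge\tau\|h\|\ \text{ for all }h,\qquad \|\mathbb E\nabla f(x')-\mathbb E\nabla f(x)\|\le\tau/4\ \text{ whenever }\|x'-x\|\le r.$$

The first condition follows from the spread condition used in [1] for unstructured problems. The second concerns only the mean function, so the individual equations may be nonsmooth.

For each $x_0\in\mathcal L$, use a fresh batch of $M'$ equations to solve the convex program

$$\underset{\|x\|\le2}{\text{maximize}}\ \ \langle a_0,x\rangle-\frac2{M'}\sum_m\big(f_m(x)-y_m\big)_+,\qquad a_0=\frac1{M'}\sum_m\nabla f_m(x_0). \tag{2.2}$$

The same batch serves for all $x_0$.

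**Theorem 2.3.** *Let $\tau,r,\delta\in(0,1/2)$, and suppose that the $(\tau,r)$-regular points have $\gamma$-measure at least $1/2$. Apply Theorem 2.1 with $\epsilon=\min\{\tau^2/4,r^2,\delta\}$, and let $M'\ge CN/(\tau\delta)^2$. For every regular $x_\star\in\mathcal G$, with probability at least $1-2\delta$, there is $x_0\in\mathcal L$ for which every solution $\widetilde x$ of (2.2) obeys*

$$\|\widetilde x-x_\star\|\le\frac8\tau\cdot\frac1{M'}\sum_m|\xi_m|.$$

Without noise, $x_\star$ itself is among the boundedly many outputs. Substituting the outputs into (1.1) then identifies an exact solution.

**Example 2.1 (A network with general inputs).** Let $x=(x_1,\dots,x_K)$ and $f(x)=\sum_j\langle a,x_j\rangle_+$. Suppose that every unit vector $h$ satisfies $\|\langle a,h\rangle\|_{L^4}\le\kappa$ and $\mathbb P(|\langle a,h\rangle|\le s)\le\kappa s$ for all $s>0$. In this example constants depend on $K$ and $\kappa$.

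Outside a set of measure $e^{-cN}$, all $\|x_j\|\ge c$. Moving such an $x$ by $r$ changes the set of active units with probability $O(\sqrt r)$. By Cauchy–Schwarz, this gives the second condition of Definition 2.1.

Let $E_j$ be the event that only unit $j$ is active. Its probability is uniformly continuous in such $x$, and has mean $2^{-K}$ under $\gamma$. By Gaussian concentration it is at least $2^{-K-2}$ outside a set of measure $e^{-cN}$. Then

$$\mathbb E|\langle\nabla f(x),h\rangle|\ge\sum_j\mathbb E\big[\mathbf 1_{E_j}|\langle a,h_j\rangle|\big]\ge c\|h\|.$$

So all but exponentially few such networks are recovered exactly from $O(N)$ noiseless samples, whatever the input law.

### 2.3 Limits of the result

*The exceptional set cannot be removed.* Let $f$ be equally likely to be

$$f_0(x)=(\|x\|-1)_+\qquad\text{or}\qquad f_v(x)=\max\{f_0(x),\langle v,x\rangle-\tfrac12\},$$

where $x_\star=v$ is a unit vector. The two functions agree outside the cone $\{\langle v,x\rangle\ge\|x\|/2\}$, so $d(x,x_\star)^2\ge1/16$ there. For a uniformly random $v$, a given nonzero point lies in this cone with probability at most $e^{-N/8}$. An algorithm that succeeds for every solution therefore needs $e^{\Omega(N)}$ evaluations.

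*Convexity appears to be essential.* For every $k$ there is a smooth Lipschitz $\phi$ such that the Gaussian model $f(x)=\phi(\langle a,x\rangle)$ is determined by $O(N)$ equations, while statistical query and low-degree algorithms need about $N^{k/2}$ [25].

*The constants are large.* The exponent of $N$ is absolute, but the running time is doubly exponential in a power of $1/\epsilon$. We also do not address the sparse anchor problem raised in [1].

## 3 A universal recipe for creating anchors

For one function $f$, define

$$\mu=\mathbb E_zf(z),\qquad b=\mathbb E_z\nabla f(z),\qquad H=\mathbb E_z\big[\nabla f(z)z^{\mathsf T}\big].$$

By (1.2) these exist almost surely. Gaussian integration by parts gives

$$b=N\,\mathbb E_z[(f(z)-\mu)z],\qquad H=N\,\mathbb E_z[(f(z)-\mu)zz^{\mathsf T}]. \tag{3.1}$$

Thus $H$ is symmetric. It is positive semidefinite because $\langle\nabla f,h\rangle$ is nondecreasing in the direction $h$. For smooth $f$, it is the averaged Hessian divided by $N$.

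With an independent $\zeta\sim\mathrm{Normal}(0,I)$, put

$$G=\frac H{1+\operatorname{tr}H},\qquad w=\sqrt N\,G\zeta.$$

The objects described in Section 1.3 are

$$t(x)=\mathbb E\big[(f(x)-\mu)b-G^2b\big],\qquad S(x)=\mathbb E\big[(f(x)-\mu)ww^{\mathsf T}\big],\qquad \Gamma=\mathbb E\big[bb^{\mathsf T}+NG^2H\big].$$

**Example 3.1.** For $f(x)=\langle a,x\rangle^2$ with standard Gaussian $a$ and $\|x\|=1$, we have $t=0$, $S(x)\approx\frac89xx^{\mathsf T}$ and $\Gamma\approx\frac89I$. The relation $\Gamma x\approx t(x)+S(x)x$ then reduces to the usual spectral initialization.

**Parameters.** Let $C_1$ be the constant of Lemma 4.3, and let $c_1$ be a sufficiently small absolute constant. Set

$$\theta=c_1\epsilon^2,\quad\lambda_0=e^{-C_1/\theta^5},\quad\lambda=\theta\lambda_0,\quad\eta=\theta\lambda,\quad k=\lceil\eta^{-4}\rceil,\quad n=\lceil\eta^{-8}N\rceil.$$

The algorithm uses two batches of $n$ equations. For a matrix $X$, write $[X]=X\min\{1,\sqrt{nN}/\|X\|_F\}$.

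**Step 1 (moments).** For each equation of the first batch, compute $\mu_m,b_m,H_m,G_m,w_m$. Form

$$\widehat t=\frac1n\sum_m\big((y_m-\mu_m)b_m-G_m^2b_m\big),\qquad \widehat S=\frac1n\sum_m\big[(y_m-\mu_m)w_mw_m^{\mathsf T}\big],$$

$$\widehat\Gamma=\frac1n\sum_m\Big(\big[b_mb_m^{\mathsf T}\big]+\big[H_m^{1/2}w_mw_m^{\mathsf T}H_m^{1/2}\big]\Big).$$

**Step 2 (the list).** Let $V_0$ be spanned by $\widehat t$ and the $k$ eigenvectors of $\widehat S$ whose eigenvalues are largest in absolute value. Put $V=(\widehat\Gamma+\lambda I)^{-1}V_0$. Let $\mathcal L$ be a $\theta$-net of the ball of radius $3$ in $V$. A grid provides one with at most $(Ck/\theta)^{k+1}$ points.

**Step 3 (completion).** Put $\widehat A=\widehat\Gamma(\widehat\Gamma+\lambda I)^{-1}$ and $\widehat B=(I-\widehat A^2)^{1/2}$, and draw $z'\sim\gamma$. For each $x\in\mathcal L+\widehat Bz'$, estimate $\mathbb E(f(x)-y)^2$ on the second batch by a median of means with $\lceil8\log(4|\mathcal L|/\epsilon)\rceil$ blocks. Return the point $\widehat x$ with the smallest estimate.

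Step 3 fills the directions that cannot be learned with a fresh sample of the prior. Filling them with zeros would fail already for $f(x)=\|x\|$.

## 4 Proofs of the main results

### 4.1 Preliminaries

We use the Poincaré inequality $\operatorname{Var}F(z)\le N^{-1}\mathbb E\|\nabla F(z)\|^2$. We also use Gaussian isoperimetry: the $s$-neighborhood of a set of $\gamma$-measure at least $1/2$ has measure at least $1-e^{-s^2N/2}$.

Call a random vector $u$ *$p$-bounded* if $\|\langle u,h\rangle\|_{L^p}\le C\|h\|$ for all $h$. For $p\ge2$, Minkowski's inequality then gives $\mathbb E\|u\|^p\le CN^{p/2}$. Hence $\|\langle u,u'\rangle\|_{L^p}\le C\sqrt N$ for an independent copy $u'$.

We need three published results.

- **Hu [21].** Let $F,F'\in L^2(\gamma)$ be convex, and let $R,R'$ be their components orthogonal to the affine functions. Then $\langle R,R'\rangle_{L^2(\gamma)}\ge0$.
- **Pisier [22].** Let $\Phi$ be a locally Lipschitz, $\gamma$-integrable map into a finite-dimensional space, with derivative $\mathrm D\Phi$, and let $\Theta$ be convex. Then $\mathbb E\,\Theta(\Phi(z)-\mathbb E\Phi(z))\le\mathbb E\,\Theta(\frac\pi2\mathrm D\Phi(z)z')$. In particular, $\mathbb E|\psi(Z)-\mathbb E\psi(Z)|\le\sqrt{\pi/2}\,\mathbb E|\psi'(Z)|$ for a standard normal $Z$.
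- **Tikhomirov [23, Theorem 1, with $p=8/3$].** Let $X$ be centered and $\frac83$-bounded with identity covariance, and let $n\ge2N$. With probability at least $1-1/N$, independent copies of $X$ satisfy
$$\Big\|\frac1n\sum_{m\le n}X_mX_m^{\mathsf T}-I\Big\|\le\frac Cn\max_m\|X_m\|^2+C\Big(\frac Nn\Big)^{1/4}\log^4\frac nN.$$

Integrating (1.2) along a segment gives

$$\|f(x)-f(x')\|_{L^4}\le e^{\max\{\|x\|,\|x'\|\}}\|x-x'\|. \tag{4.1}$$

Since $\mathbb Ee^{C\|z\|}$ is bounded, it follows that $\|f(x)-\mu\|_{L^4}\le C$ for $\|x\|\le5$.

**Lemma 4.1.** *The vectors $b$, $w$ and $H^{1/2}w$ are $4$-bounded, and $\|\Gamma\|\le C$. On the ball of radius $2$, the maps $t$ and $S$ are $C$-Lipschitz and $\|S(x)\|\le C$.*

*Proof.* For $b$, use Jensen's inequality. The functions $\sqrt Nz_i$ are orthonormal, so Bessel's inequality gives

$$N\|Hh\|^2\le\mathbb E_z\langle\nabla f(z),h\rangle^2.$$

By (1.2), the right side has $L^2$ norm at most $C\|h\|^2$. Given $f$, both $\langle w,h\rangle$ and $\langle H^{1/2}w,h\rangle$ are centered Gaussians of variance at most $N\|Hh\|^2$. This proves $4$-boundedness. The matrix $\Gamma$ is the sum of the second-moment matrices of $b$ and $H^{1/2}w$. The remaining claims follow from (4.1) and Hölder's inequality. ∎

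### 4.2 Convexity makes $\Gamma$ nondegenerate

**Lemma 4.2.** *For almost every $f$ the following holds. Let $x\in\mathbb R^N$, $v=\nabla f(x)$ and $\beta=\mu-f(x)+\langle v,x\rangle$. Then $\beta\ge0$, and for every unit vector $h$ and a standard normal $Z$,*

$$\mathbb E_Z\Big(\frac{\langle v,h\rangle}{\sqrt N}Z-\beta\Big)_+\le\frac{|\langle b,h\rangle|}{\sqrt N}+h^{\mathsf T}Hh.$$

*Proof.* Convexity gives $f(z)-\mu\ge\langle v,z\rangle-\beta$. Averaging shows that $\beta\ge0$.

Take $Z=\sqrt N\langle h,z\rangle$ and $\varphi(Z)=\mathbb E_z[f(z)-\mu\mid Z]$. The function $\varphi$ is convex, has mean zero, and satisfies $\varphi(Z)\ge Z\langle v,h\rangle/\sqrt N-\beta$. So the left side of the claim is at most $\mathbb E\varphi_+=\frac12\mathbb E|\varphi|$.

By (3.1), $\mathbb E[Z\varphi]=\langle b,h\rangle/\sqrt N$ and $\mathbb E[Z^2\varphi]=h^{\mathsf T}Hh$. The function $\psi=\varphi-Z\,\mathbb E[Z\varphi]$ is convex, and $\mathbb E\psi=\mathbb E\psi'=0$. Two applications of Pisier's inequality give

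$$\mathbb E|\psi|\le\frac\pi2\,\mathbb E|\psi''|=\frac\pi2\,\mathbb E\psi''=\frac\pi2\,\mathbb E[(Z^2-1)\psi]=\frac\pi2\,h^{\mathsf T}Hh.$$

If $\psi$ is not smooth, apply this to its Ornstein–Uhlenbeck smoothing, which is convex and has the same orthogonality properties, and pass to the limit. Finally, $\mathbb E|\varphi|\le|\mathbb E[Z\varphi]|+\mathbb E|\psi|$. ∎

**Lemma 4.3.** *There is an absolute constant $C_1$ such that, for $0<\theta<1/2$ and every orthogonal projector $P$,*

$$\operatorname{tr}(P\Sigma)\ge\theta N\quad\Longrightarrow\quad\operatorname{tr}(P\Gamma)>e^{-C_1/\theta^5}N.$$

*Proof.* Draw $f$ and $z'$, and define $v$ and $\beta$ as in Lemma 4.2 with $x=z'$. Put $s=\|Pv\|/\sqrt N$. Then $\mathbb Es^2\ge\theta$ and $\mathbb Es^4\le C$. By the Paley–Zygmund inequality, $s^2\ge\theta/2$ with probability at least $c\theta^2$.

Both $\beta$ and $\operatorname{tr}H$ are nonnegative, and by (1.2),

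$$\mathbb E\beta=\mathbb E\operatorname{tr}H=\mathbb E\langle\nabla f(z),z\rangle\le C.$$

Take $\Lambda=C\theta^{-2}$. By Markov's inequality, with probability at least $c\theta^2$ we have both $s^2\ge\theta/2$ and $\beta+\operatorname{tr}H\le\Lambda$. On this event, Lemma 4.2 with $h=Pv/\|Pv\|$ gives

$$\frac{|\langle b,h\rangle|}{\sqrt N}+h^{\mathsf T}Hh\ \ge\ \nu:=\sqrt{\theta/2}\ \mathbb P\big(Z\ge1+\Lambda\sqrt{2/\theta}\big)\ \ge\ e^{-C/\theta^5}.$$

The unit vector $h$ lies in the range of $P$, and $h^{\mathsf T}H^3h\ge(h^{\mathsf T}Hh)^3$. Therefore, on the same event,

$$\frac1N\operatorname{tr}\big(P(bb^{\mathsf T}+NG^2H)\big)\ge\frac{\langle b,h\rangle^2}N+\frac{(h^{\mathsf T}Hh)^3}{(1+\Lambda)^2}\ge\frac{(\nu/2)^3}{(1+\Lambda)^2}.$$

The left side is always nonnegative. Taking expectations completes the proof. ∎

### 4.3 A typical solution satisfies a linear equation

**Lemma 4.4.** *Let $(F,u)$ be a random pair, where $u$ is $4$-bounded and $F$ is convex with $F(0)=0$ and*

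$$\|F(x)-F(x')\|_{L^2}\le Ce^{3\max\{\|x\|,\|x'\|\}}\|x-x'\|. \tag{4.2}$$

*Then the map $x\mapsto\mathbb E[F(x)u]$ is within $CN^{-1/8}$ of an affine map in $L^2(\gamma;\mathbb R^N)$.*

*Proof.* Write $\|\cdot\|_\gamma$ and $\langle\cdot,\cdot\rangle_\gamma$ for the norm and inner product of $L^2(\gamma)$. Let $R$ be the component of $F$ orthogonal to the affine functions. Let $(R',u')$ be an independent copy of $(R,u)$, and put $q=\langle R,R'\rangle_\gamma$. The squared distance in question is

$$\mathbb E_z\big\|\mathbb E[R(z)u\mid z]\big\|^2=\mathbb E\big[q\,\langle u,u'\rangle\big].$$

For a scalar random variable $\chi$, (4.2) shows that the gradient of $x\mapsto\mathbb E[\chi F(x)]$ has norm at most $Ce^{3\|x\|}\|\chi\|_{L^2}$. The non-affine component of this function is $\mathbb E[\chi R]$. The Poincaré inequality therefore gives

$$\|\mathbb E[\chi R]\|_\gamma^2\le\frac CN\,\mathbb E\chi^2. \tag{4.3}$$

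Taking $\chi=1$ shows that $\mathbb Eq\le C/N$. By duality, (4.3) also says that $\mathbb E\langle R,\psi\rangle_\gamma^2\le C\|\psi\|_\gamma^2/N$ for every fixed $\psi\in L^2(\gamma)$. Since $\mathbb E\|R'\|_\gamma^2\le\mathbb E\|F\|_\gamma^2\le C$, we get $\mathbb Eq^2\le C/N$.

By Hu's inequality, $q\ge0$. We may therefore write $q=q^{1/2}q^{1/2}$ and apply Hölder's inequality with exponents $2,4,4$:

$$\mathbb E\big[q\langle u,u'\rangle\big]\le(\mathbb Eq)^{1/2}(\mathbb Eq^2)^{1/4}\,\|\langle u,u'\rangle\|_{L^4}\le CN^{-1/2}N^{-1/4}N^{1/2}=CN^{-1/4}.\qquad∎$$

**Lemma 4.5.** $\ \mathbb E_z\|t(z)+S(z)z-\Gamma z\|^2\le CN^{-1/4}$.

*Proof.* Put $\Psi(x)=t(x)+S(x)x$. By (3.1) and $\mathbb E[ww^{\mathsf T}\mid f]=NG^2$,

$$\mathbb E_z\Psi(z)=-\mathbb E[G^2b]+\tfrac1N\mathbb E[ww^{\mathsf T}b]=0,\qquad N\,\mathbb E_z[\Psi(z)z^{\mathsf T}]=\mathbb E[bb^{\mathsf T}+ww^{\mathsf T}H]=\Gamma.$$

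So $x\mapsto\Gamma x$ is the orthogonal projection of $\Psi$ onto the affine maps. It remains to show that $\Psi$ is within $CN^{-1/8}$ of some affine map.

For $t(x)$, this is Lemma 4.4 with $F=f-f(0)$ and $u=b$. For $S(x)x$, define

$$\ell(x)=\langle\nabla f(0),x\rangle,\qquad p(x)=f(x)-f(0)-\ell(x),\qquad s(x)=\langle w,x\rangle.$$

Up to a linear map, $S(x)x$ equals $\mathbb E[(p(x)+\ell(x))\,s(x)\,w]$. With $s_\pm=\max\{\pm s,0\}$,

$$(p+\ell)s=\tfrac12\big((p+s_+)^2-(p+s_-)^2-s_+^2+s_-^2\big)+\tfrac14\big((\ell+s)^2-(\ell-s)^2\big).$$

The function $p$ is convex and nonnegative. Hence each of the six terms is the square of a linear function or of a nonnegative convex function, and so is convex.

Each function $g$ being squared vanishes at $0$ and obeys (4.1) up to a constant factor. Since

$$\|g(x)^2-g(x')^2\|_{L^2}\le\|g(x)+g(x')\|_{L^4}\|g(x)-g(x')\|_{L^4},$$

its square obeys (4.2). Apply Lemma 4.4 to each of the six squares with $u=w$. ∎

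### 4.4 The matrix $S$ has few large eigenvalues

**Lemma 4.6.** $\ \mathbb E_z\operatorname{tr}S(z)^4\le C$.

*Proof.* For almost every $x$, the function $f$ is almost surely differentiable at $x$, and by (4.1) we may differentiate under the expectation. With $v=\nabla f(x)$, this gives $\mathrm DS(x)h=\sum_ih_iT_i$, where $T_i=\mathbb E[v_iww^{\mathsf T}]$.

For an independent copy $(v',w')$ of $(v,w)$,

$$\sum_iT_i^2=\mathbb E\big[\langle v,v'\rangle\langle w,w'\rangle\,ww'^{\mathsf T}\big].$$

For any matrix $X$ we have $\mathbb E(w^{\mathsf T}Xw')^2\le C\,\mathbb E\|Xw'\|^2\le C\|X\|_F^2$. Therefore

$$\Big\langle X,\sum_iT_i^2\Big\rangle\le\|\langle v,v'\rangle\|_{L^4}\|\langle w,w'\rangle\|_{L^4}\|w^{\mathsf T}Xw'\|_{L^2}\le Ce^{2\|x\|}N\|X\|_F.$$

Thus $\|\sum_iT_i^2\|_F\le Ce^{2\|x\|}N$. Wick's formula and the inequality $\operatorname{tr}(T_iT_jT_iT_j)\le\operatorname{tr}(T_i^2T_j^2)$ now yield

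$$\mathbb E_{z'}\operatorname{tr}\big(\mathrm DS(x)z'\big)^4\le\frac3{N^2}\Big\|\sum_iT_i^2\Big\|_F^2\le Ce^{4\|x\|}.$$

Since $\mathbb E_zS(z)=0$, Pisier's inequality with $\Theta(X)=\operatorname{tr}X^4$ completes the proof. ∎

### 4.5 Sampling errors

**Lemma 4.7.** *Let $\|x_\star\|\le2$ and $N\ge\eta^{-8}$. With probability at least $1-C\eta^6$,*

$$\|\widehat t-t(x_\star)\|+\|\widehat S-S(x_\star)\|+\|\widehat\Gamma-\Gamma\|\le C\eta. \tag{4.4}$$

*This remains true when each $\mu_m,b_m,H_m$ is computed by Monte Carlo integration with $N^C$ evaluations.*

*Proof.* The summands of $\widehat t$ have mean $t(x_\star)$ and second moment at most $CN$. So $\mathbb E\|\widehat t-t(x_\star)\|^2\le C\eta^8$, and Markov's inequality applies.

Next let $u$ be any $\frac83$-bounded vector. We claim that, with probability at least $1-3/N$,

$$\Big\|\frac1n\sum_m[u_mu_m^{\mathsf T}]-\mathbb Euu^{\mathsf T}\Big\|\le C(N/n)^{1/8}\le C\eta. \tag{4.5}$$

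Write $[uu^{\mathsf T}]=\bar u\bar u^{\mathsf T}$, where $\bar u$ is $u$ shortened to length at most $(nN)^{1/4}$. Shortening occurs with probability at most $C(N/n)^{1/2}$. By Hölder's inequality, it changes the second-moment matrix by at most $C(N/n)^{1/8}$ in operator norm.

Multiply $\bar u$ by an independent random sign, and rescale it by a constant so that $\mathbb E\bar u\bar u^{\mathsf T}\preceq I$. Let $U=(I-\mathbb E\bar u\bar u^{\mathsf T})^{1/2}$, and let $e$ be an independent vector of independent random signs. The vectors $X_\pm=\bar u\pm Ue$ and $e$ are centered and $\frac83$-bounded. They have identity covariance and squared norm at most $C\sqrt{nN}$. Moreover,

$$\bar u\bar u^{\mathsf T}=\tfrac12\big(X_+X_+^{\mathsf T}+X_-X_-^{\mathsf T}\big)-Uee^{\mathsf T}U.$$

Three applications of Tikhomirov's theorem prove (4.5).

Now apply (4.5) to $b$, to $H^{1/2}w$, and to $(y-\mu)_\pm^{1/2}w$, where $y=f(x_\star)+\xi$. The last two vectors are $\frac83$-bounded by Hölder's inequality, since $\frac18+\frac14=\frac38$. Because $\mathbb E[\xi\mid f]=0$, we have $\mathbb E[(y-\mu)ww^{\mathsf T}]=S(x_\star)$. This proves (4.4).

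For the last assertion, note that $n\le N^2$ and that the integrands $f(z)-f(0)$, $\nabla f(z)$ and $\nabla f(z)z^{\mathsf T}$ have second moments at most $CN$. By Markov's inequality, except with probability $C/N$, polynomially many evaluations give all the integrals to any prescribed inverse-polynomial accuracy. With the same probability, all of $|y_m-\mu_m|$, $\|b_m\|$, $\|H_m\|$ and $\|\zeta_m\|$ are at most $N^2$.

Project each estimate of $H_m$ onto the positive semidefinite cone. On this range the summands in Step 1 are $\frac12$-Hölder in $(\mu_m,b_m,H_m)$, with constants polynomial in $N$. The additional error can therefore be made smaller than $1/N\le\eta$. ∎

### 4.6 Proof of Theorem 2.1

No constant $C$ in this proof depends on $c_1$, except the one that defines $D$. Write $\rho=\rho(\epsilon)$, and put

$$A=\Gamma(\Gamma+\lambda I)^{-1},\qquad B=(I-A^2)^{1/2}.$$

*The part of $x_\star$ that $A$ discards.* Let $P$ be the spectral projector of $\Gamma$ for $[0,\lambda_0]$, and let $Q$ be that of $\Sigma$ for $[0,\epsilon]$. Since $\operatorname{tr}(P\Gamma)\le\lambda_0N$, Lemma 4.3 gives $\operatorname{tr}(P\Sigma)<\theta N$. Since $\Sigma\succeq\epsilon(I-Q)$, it follows that $\operatorname{tr}P\le(\rho+\theta/\epsilon)N$. We also have $0\preceq I-A\preceq P+\theta I$ and $\operatorname{tr}\Sigma\le CN$. Hence

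$$\frac1N\operatorname{tr}(I-A)^2\le\rho+\frac{2\theta}\epsilon,\qquad\frac1N\operatorname{tr}\big((I-A)\Sigma\big)\le C\theta. \tag{4.6}$$

Expand $f$ in orthonormal Hermite polynomials, with coefficients $f_\alpha$, using an eigenbasis of $A$ with eigenvalues $a_i\in[0,1]$. Then

$$\mathbb E_{z,z'}\big(f(Az+Bz')-f(z)\big)^2=2\sum_\alpha\Big(1-\prod_ia_i^{\alpha_i}\Big)f_\alpha^2\le2\sum_i(1-a_i)\sum_\alpha\alpha_if_\alpha^2.$$

The last inner sum equals $N^{-1}\mathbb E_z(\partial_if(z))^2$. Averaging over $f$ and using (4.6), we get

$$\mathbb E_{z,z'}\,d(Az+Bz',z)^2\le C\theta. \tag{4.7}$$

*The set $\mathcal G$.* Let $\sigma_{k+1}$ denote the $(k+1)$st largest singular value. Consider the conditions

$$\begin{aligned}&\sigma_{k+1}(S(x))\le C\eta,&&\|t(x)+S(x)x-\Gamma x\|\le C\eta,\\ &\|(I-A)x\|\le(\rho+C\theta/\epsilon)^{1/2},\quad&&\big(\mathbb E_{z'}\,d(Ax+Bz',x)^2\big)^{1/2}\le C\sqrt\theta.\end{aligned} \tag{4.8}$$

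Each holds on a set of measure at least $0.9$:

- The first follows from Lemma 4.6 and Markov's inequality, because $\sigma_{k+1}(S)^4\le\operatorname{tr}S^4/k$.
- The second follows from Lemma 4.5 and $N\ge\eta^{-8}$.
- The third follows from (4.6), because $\|(I-A)z\|^2$ has variance at most $2/N$.
- The fourth follows from (4.7).

So the set $\mathcal G_0$ of points that satisfy (4.8) and $\|x\|\le3/2$ has measure at least $1/2$. Let $\mathcal G$ be its $\eta$-neighborhood. Then $\gamma(\mathcal G)\ge1-e^{-\eta^2N/2}$. By Lemma 4.1 and (4.1), the four left sides in (4.8) are $C$-Lipschitz on the ball of radius $2$. Hence (4.8) holds throughout $\mathcal G$, with larger constants.

*The list.* Fix $x_\star\in\mathcal G$ and suppose that (4.4) holds. Let $\widehat S_k$ be the part of $\widehat S$ on the $k$ eigenvectors chosen in Step 2. By Weyl's inequality, $\|\widehat S_k-S(x_\star)\|\le C\eta$. Therefore the vector

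$$v=\widehat t+\widehat S_kx_\star\in V_0$$

satisfies $\|v-\Gamma x_\star\|\le C\eta$. The point $\bar x=(\widehat\Gamma+\lambda I)^{-1}v$ lies in $V$, and

$$(\widehat\Gamma+\lambda I)(\bar x-Ax_\star)=v-\Gamma x_\star-(\widehat\Gamma-\Gamma)Ax_\star.$$

Since $\widehat\Gamma\succeq0$, we get $\|\bar x-Ax_\star\|\le C\eta/\lambda=C\theta$. In particular $\|\bar x\|\le3$, so some $x_0\in\mathcal L$ has $\|x_0-Ax_\star\|\le C\theta$. For small $c_1$, (4.8) gives

$$\|x_0-x_\star\|^2\le\rho+C\theta/\epsilon\le\rho+\epsilon.$$

*The residual.* The resolvent identity gives $\|\widehat A-A\|\le\|\widehat\Gamma-\Gamma\|/\lambda\le C\theta$. Consequently,

$$\|\widehat B-B\|\le\|\widehat A^2-A^2\|^{1/2}\le C\sqrt\theta.$$

By (4.8) and Markov's inequality, with probability at least $1-\epsilon/4$ over $z'$ we have $\|z'\|\le2$ and $d(Ax_\star+Bz',x_\star)^2\le C\theta/\epsilon$. By (4.1), the candidate $x_0+\widehat Bz'$ then satisfies the same bound with a larger constant.

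All candidates $x$ have norm at most $5$. So $(f(x)-y)^2$ has variance at most $C$, and its mean is $d(x,x_\star)^2+\mathbb E\xi^2$. We apply the median-of-means bound [26] and a union bound. With probability at least $1-\epsilon/4$, all estimates in Step 3 are accurate to within

$$C\sqrt{\log(4|\mathcal L|/\epsilon)/n}\le\theta.$$

Hence $d(\widehat x,x_\star)^2\le C\theta/\epsilon\le\epsilon$.

The total failure probability is at most $\epsilon/2+C\eta^6\le\epsilon$. Finally, $\eta^{-1}\le\exp(C\theta^{-5})$. So $D=\exp(C\epsilon^{-10})$, with a large enough constant, covers the requirements on $N$ and $M$, the measure of $\mathcal G$, the size of $\mathcal L$ and the running time. ∎

### 4.7 Proof of Theorem 2.2

Let $Q$ be as above, write $\rho=\rho(\epsilon)$, and assume $\rho>0$. Put $u=Qx_\star$. Let $\mathcal Z$ consist of $(I-Q)x_\star$, the functions $f_m$, and the internal randomness of the procedure. Then $\mathcal Z$ is independent of $u$.

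We bound the mutual information by the capacity of the Gaussian channel, and then apply the Poincaré inequality in the range of $Q$:

$$I(u;y_1,\dots,y_M\mid\mathcal Z)\le\frac M{2\sigma^2}\,\mathbb E\operatorname{Var}\big(f_1(x_\star)\mid\mathcal Z\big)\le\frac M{2\sigma^2}\cdot\frac{\operatorname{tr}(Q\Sigma)}N\le\frac{\epsilon M}{2\sigma^2}.$$

The best element $x^\circ$ of the list is determined by $\mathcal Z$, the responses, and an index that takes $J$ values. Therefore

$$I(u;x^\circ)\le\iota:=\frac{\epsilon M}{2\sigma^2}+\log J.$$

The vector $u$ has $\rho N$ independent Gaussian coordinates of variance $1/N$. The Gaussian rate–distortion bound gives

$$\mathbb E\|x^\circ-x_\star\|^2\ge\mathbb E\|Qx^\circ-u\|^2\ge\rho\,e^{-2\iota/(\rho N)}\ge\rho-2\iota/N.\qquad∎$$

### 4.8 Proof of Theorem 2.3

Regularity on a set of measure $1/2$ gives $\Sigma\succeq\frac12\tau^2I$, so $\rho(\epsilon)=0$. By Theorem 2.1, with probability at least $1-\delta$ some $x_0\in\mathcal L$ has $\|x_0-x_\star\|\le r$. Fix such an $x_0$. It is independent of the fresh batch.

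Put $g_m=\nabla f_m(x_\star)$ and $\bar g=\frac1{M'}\sum_mg_m$. Consider

$$\sup_{\|h\|=1}\Big|\frac1{M'}\sum_m|\langle g_m,h\rangle|-\mathbb E|\langle g_1,h\rangle|\Big|\qquad\text{and}\qquad\|a_0-\bar g-\mathbb E(a_0-\bar g)\|.$$

Both have expectation at most $C\sqrt{N/M'}$. For the first this follows from symmetrization and contraction, and for the second from its variance. So with probability at least $1-\delta$, both are at most $\tau/4$. By regularity of $x_\star$, we then have

$$\frac1{M'}\sum_m|\langle g_m,h\rangle|\ge\frac{3\tau}4\|h\|\ \text{ for all }h,\qquad\|a_0-\bar g\|\le\frac\tau2.$$

Let $h=\widetilde x-x_\star$. The point $x_\star$ is feasible in (2.2). Optimality of $\widetilde x$, convexity of $f_m$, and the identity $2s_+=|s|+s$ give

$$\begin{aligned}\langle a_0,h\rangle&\ge\frac2{M'}\sum_m\Big(\big(\langle g_m,h\rangle-\xi_m\big)_+-(-\xi_m)_+\Big)\\&\ge\frac1{M'}\sum_m|\langle g_m,h\rangle|+\langle\bar g,h\rangle-\frac2{M'}\sum_m|\xi_m|.\end{aligned}$$

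Therefore $\frac\tau4\|h\|\le\frac2{M'}\sum_m|\xi_m|$, as claimed. ∎
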